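\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1.}\ }{\hspace*{\fill}$\square$\par\medskip}
\newcommand{\eoe}{\hspace*{\fill}$\diamondsuit$}

\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\bf E}}
\newcommand{\uP}{{\overline\P}}
\newcommand{\uE}{{\overline\E}}
\newcommand{\lP}{{\underline\P}}
\newcommand{\lE}{{\underline\E}}
\newcommand{\giv}{\,|\,}
\newcommand{\s}{{\mathbf s}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\C}{{\mathcal C}}

\begin{document}

\title{\bf Learning about a Categorical Latent Variable under Half of the Embedding Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetry and embedding principles force a state of prior
near-ignorance, and near-ignorance is known to block learning from
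imperfect observations. But the embedding principle makes two demands:
that splitting categories should not create information, and that
merging them should not. We ask what happens if only the first is kept.
There is then a most precise prior probability model, which gives an
event lower probability $2^{-b}$ when it excludes $b$ categories. We
realize it by a set of priors, indexed by prefix codes, that does learn
about a latent variable. We then find the exact price of the retained
demand. If $k$ categories are seen through a fixed imperfect process,
learning is delayed for a number of observations proportional to $k$,
and imprecision disappears in jumps at explicit thresholds. The code
priors attain all these thresholds at once. When all $k$ chances are to
be learned from misclassified data, they need order $k$ observations,
while sets of Dirichlet priors obeying the same demand need at least
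order $k^2$.
\end{abstract}

\section{Introduction}

A subject who knows nothing about a categorical variable has no ground
for treating its categories differently, nor for letting her beliefs
depend on how the categories were drawn. These are the \emph{symmetry}
and \emph{embedding principles}. Together they leave her only vacuous
probabilities for the next outcome \cite[Section~5.5]{Walley1991},
\cite{DeCooman}. If the outcomes can be seen, she may learn all the same,
for instance with the imprecise Dirichlet model (IDM)
\cite{Walley1996}. If the variable is \emph{latent}, Piatti, Zaffalon,
Trojani and Hutter \cite{Piatti2007,Piatti2009} show that she usually
cannot: a positive continuous likelihood leaves vacuous probabilities
vacuous. They conclude by calling for states of belief slightly stronger
than near-ignorance.

One can of course restore learning by keeping prior probabilities away
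from zero, as advocated by Moral \cite{Moral} and by Masegosa and Moral
\cite{Masegosa}, or by changing the updating rule \cite{Cattaneo}. The
question that interests us is how much of the two principles can be
saved, with Bayes' rule intact, and at what cost in data.

In this paper we separate the embedding principle into two halves. One
says that a coarser description of the variable cannot make the subject
better informed. This half, with symmetry, already leads to the
impossibility result. The other says that a \emph{finer} description
cannot make her better informed. We call it the \emph{refinement
principle}. The idea that finer descriptions may properly come with wider
intervals is due to Coolen and Augustin \cite{Coolen2005,Coolen2009}, who
put it forward for predictive inference from directly observed data. Its
consequences for sets of priors and for latent variables do not seem to
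have been studied.

After describing the setting (Section~\ref{sec:latent}), we show in
Section~\ref{sec:priors} that symmetry and the refinement principle allow
positive lower probabilities, and we find the largest ones. They are
attained by what we call the \emph{code model}. In
Section~\ref{sec:limits} we prove that this model learns, and we give our
main result: an asymptotic description of the posterior imprecision that
no model obeying the principle can avoid, unless it excludes some chances
a priori. The description depends on the number of observations per
category, and the code model has exactly that imprecision. We also show
that no choice of Dirichlet priors can replace the code model. Proofs are
in the Appendix.

\section{Latent Variables with Subcategories}\label{sec:latent}

Let $X_1,X_2,\ldots$ be independent and identically distributed (IID)
latent variables with outcomes in $[k]:=\{1,\ldots,k\}$. Their unknown
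chances $\theta$ lie in the simplex $\Theta_k$ of probability vectors on
$[k]$. A surjection $g:[k]\to[m]$ groups the categories into $m$
\emph{blocks}, whose chances $\vartheta=g\theta\in\Theta_m$ are
$\vartheta_j=\sum_{i:\,g(i)=j}\theta_i$.

Each $X_i$ produces a manifest variable $S_i$, independently of
everything else. If $X_i$ is in block $j$, then $S_i$ has a known density
$\lambda_j$ with respect to a fixed measure, so it may be discrete or
continuous. A dataset $\s=(s_1,\ldots,s_N)$ has likelihood
$$
L(\vartheta)=\prod_{i=1}^N p_\vartheta(s_i),\qquad
p_\vartheta:=\sum_{j=1}^m\vartheta_j\lambda_j .
$$
The case $m=k$, in which every category has its own density, is included.
We call the observational process \emph{regular} if the $\lambda_j$ are
strictly positive, linearly independent, and at finite Kullback--Leibler
divergence from each other. Distinct normal densities are an example.
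Every regular process meets the condition under which \cite{Piatti2007}
rules out learning.

\begin{exmp}\label{ex:test}\rm
A diagnostic test gives the wrong answer with known probability
$\varepsilon\in(0,\frac12)$, for ill and healthy patients alike. This is
a regular process with two blocks, $I$ and $H$. One analyst describes the
patients with just these two categories. Another distinguishes $k_I$
kinds of ill patient and $k_H$ kinds of healthy patient, although the
test does not. Both see the same results. Writing down a longer list has
taught the second analyst nothing, so her conclusions about the
prevalence of the disease should not be sharper than her colleague's. We
shall allow them to be more cautious.\eoe
\end{exmp}

\section{Priors Obeying the Refinement Principle}\label{sec:priors}

To compare descriptions we need beliefs for each of them. A \emph{model}
is a sequence $\M=(\M_k)_{k\ge1}$, where $\M_k$ is a non-empty, weakly
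closed, convex set of probability measures on $\Theta_k$. We do not
require densities. Write $\lE_k$ and $\uE_k$ for the lower and upper
expectations over $\M_k$, and set
$\lP_k(A):=\lE_k(\sum_{i\in A}\theta_i)$ for $A\subseteq[k]$, and
similarly $\uP_k(A)$. Posterior quantities are obtained by applying
Bayes' rule to each prior. A model is \emph{non-dogmatic} if every $\M_k$
contains at least one prior with support $\Theta_k$.

For a surjection $g:[k]\to[l]$, let $g\pi$ be the law of $g\theta$ when
$\theta$ has law $\pi$. Full independence from the description, which the
IDM enjoys, means that $g\M_k=\M_l$ for all such $g$. Its two halves are
$$
\text{(R)}\quad g\M_k\supseteq\M_l\ \text{ for all }g,
\qquad\qquad
\text{(C)}\quad g\M_k\subseteq\M_l\ \text{ for all }g.
$$
Each half contains the symmetry principle, since $g$ may be a
permutation. Condition (R) is the refinement principle. By the separation
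theorem, it is equivalent to $\lE_k(f\circ g)\le\lE_l(f)$ for all
continuous $f$, or for all polynomials $f$. In behavioural terms,
splitting categories never raises the price the subject will pay for a
bet on finitely many outcomes. The inclusion is preserved by any
likelihood that depends only on $g\theta$, as Example~\ref{ex:test}
requires.

Why should the two halves differ? Let $p(a,b)$ be the lower probability
of an event that contains $a\ge1$ categories and excludes $b$. Under (C),
for $b'\ge b\ge1$ we have
$$p(a,b)\le p(a,b')\le\frac{a}{a+b'},$$
so $p(a,b)=0$. This is Walley's argument for vacuity. Under (R) we have
instead $p(a,b)\le p(1,b)$ and, by superadditivity,
\begin{equation}\label{eq:halve}
2\,p(1,b)\le p(2,b-1)\le p(1,b-1),\qquad p(1,0)=1 .
\end{equation}
This gives only $p(a,b)\le2^{-b}$. We now construct a model for which
equality holds.

For a finite binary word $v$, let $[v]$ be the set of infinite binary
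sequences that begin with $v$. A \emph{code} for $k$ categories is a list
$w=(w_1,\ldots,w_k)$ of words such that the sets $[w_i]$ partition
$\{0,1\}^{\mathbf N}$. Equivalently, the $w_i$ are the leaves of a binary
tree in which each of the $k-1$ internal nodes has two children. Define a
random probability measure $Q$ on $\{0,1\}^{\mathbf N}$ in three steps.
\begin{enumerate}
\item Draw $u$ uniformly from $(0,1)$.
\item Start from the empty word. Each word $v$ that is reached,
independently of the others, \emph{stops} with probability $u/2$, passes
to both $v0$ and $v1$ with probability $u/2$, and passes to $v0$ alone or
to $v1$ alone with probability $(1-u)/2$ each. This branching process is
critical and non-degenerate, so it ends almost surely. Let $W$ be the
finite, non-empty set of words that stop.
\item Draw $(\xi_v)_{v\in W}$ uniformly from the simplex on $W$. Let $Q$
be the law of the sequence obtained by choosing $v$ with probability
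$\xi_v$ and appending fair random bits.
\end{enumerate}
Let $\pi_w$ be the law of $(Q[w_1],\ldots,Q[w_k])$. The \emph{code model}
$\C=(\C_k)$ takes for $\C_k$ the convex hull of the finitely many priors
$\pi_w$.

Under $\pi_w$, category $i$ has probability $2^{-|w_i|}$, where $|w_i|$
is the length of its codeword. Such probabilities are familiar from
universal prediction \cite{Hutter}, and priors built on a binary tree
from Bayesian nonparametrics \cite{Ferguson}. Here the subject is
completely ignorant about which code is in use.

\begin{thm}\label{thm:prior}
If a model satisfies {\rm(R)}, then for every $k$ and every non-empty
proper subset $A$ of $[k]$,
$$\lP_k(A)\le2^{-(k-|A|)},\qquad \uP_k(A)\ge1-2^{-|A|}.$$
The code model is non-dogmatic, satisfies {\rm(R)}, and attains equality
for all $k$ and $A$.
\end{thm}

A single category thus receives the interval $[2^{1-k},\frac12]$. Note
that the upper probability $1-2^{-|A|}$ does not depend on the space in
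which $A$ is embedded. Note also that any model giving each category
probability $1/k$ violates (R), already at $k=3$.

\section{Limits of Learning under the Refinement Principle}\label{sec:limits}

We first check that the code model escapes the result of
\cite{Piatti2007}. The following bound holds for every dataset, even if
the observational process changes from one observation to the next.

\begin{thm}\label{thm:finite}
Let $L(\theta)$ be a product of $N$ non-zero linear forms in
$\theta\in\Theta_k$ with non-negative coefficients, and let $L_{\max}$ be
its maximum. In the code model,
$$
\uE_k\Big(\log\frac{L_{\max}}{L(\theta)}\,\Big|\,\s\Big)\le
\log\Big[k\,4^k\binom{N+k-1}{k-1}\Big].
$$
In particular, fix $k$ and a regular process, and let the data be IID
with density $p_{\vartheta^*}$. Then almost surely, for every continuous
$f$ on $\Theta_m$, both $\lE_k(f(\vartheta)\giv\s)$ and
$\uE_k(f(\vartheta)\giv\s)$ tend to $f(\vartheta^*)$ as $N\to\infty$.
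\end{thm}

So learning is possible. How soon can it occur? Fix a regular process
with $m\ge2$ blocks, and let $S_1,S_2,\ldots$ be IID with density
$p_{\vartheta^*}$. For each $k\ge m$ choose a grouping with $k_j$
categories in block $j$, and a sample size $N$, in such a way that
\begin{equation}\label{eq:regime}
k_j/k\to\kappa_j>0,\qquad N/k\to\rho\in(0,\infty)
\qquad\text{as }k\to\infty .
\end{equation}
For $F\subseteq[m]$ put $k_F:=\sum_{j\in F}k_j$ and
$\kappa_F:=\sum_{j\in F}\kappa_j$. Let
$$D(\vartheta):=\int p_{\vartheta^*}\log\frac{p_{\vartheta^*}}{p_\vartheta}.$$
For non-empty $F$, let $\vartheta^F$ be the unique minimizer of $D$ among
the vectors that vanish outside $F$, and put $D_F:=D(\vartheta^F)$. Thus
$\vartheta^F$ is the best explanation of the data that uses only the
blocks in $F$, and $\vartheta^{[m]}=\vartheta^*$. By Berk's classical
result \cite{Berk}, it is where a Bayesian who ruled out the other blocks
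would end up.

A \emph{chain} from $F$ is a sequence
$F=F_0\subset F_1\subset\cdots\subset F_q=[m]$ that adds one block at a
time. Define the \emph{lifetime} of $F$ by
\begin{equation}\label{eq:tau}
\tau_F:=\max_{\text{chains from }F}\ \min_{1\le i\le q}\
\frac{\kappa_{F_{i-1}}\log2}{D_F-D_{F_i}} .
\end{equation}
A fraction with denominator zero is read as $\infty$, and
$\tau_{[m]}:=\infty$.

\begin{thm}\label{thm:main}
Under (\ref{eq:regime}), the following statements hold almost surely, for
every continuous function $f$ on $\Theta_m$.
\begin{enumerate}
\item[(i)] For every non-dogmatic model that satisfies {\rm(R)},
$$\liminf_{k\to\infty}\ \uE_k(f(\vartheta)\giv\s)\ \ge\
\max\{f(\vartheta^F):\tau_F>\rho\}.$$
\item[(ii)] For the code model,
$$\limsup_{k\to\infty}\ \uE_k(f(\vartheta)\giv\s)\ \le\
\max\{f(\vartheta^F):\tau_F\ge\rho\}.$$
\end{enumerate}
\end{thm}

Lower expectations are covered by changing the sign of $f$, and
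predictive probabilities of future sequences of blocks by taking $f$ to
be a monomial. The two bounds agree except at finitely many values of
$\rho$.

The theorem says that a subject who accepts (R) must keep entertaining
the explanation $\vartheta^F$ for about $\tau_Fk$ observations, and need
not keep it longer. Formula (\ref{eq:tau}) compares two quantities. Each
category in the blocks of $F_{i-1}$ can halve the prior weight of all the
remaining blocks, while each observation favours $F_i$ over $F$ by
$D_F-D_{F_i}$ in log-likelihood. The code model is defined without
reference to the process, the grouping or the true chances, and it is
asymptotically the most precise model for all of them.

\begin{cor}\label{cor:threshold}
Assume (\ref{eq:regime}), let all $\vartheta^*_j$ be positive, and put
$$\tau^*:=\max_{1\le j\le m}\frac{(1-\kappa_j)\log2}{D_{[m]\setminus\{j\}}}.$$
If $\rho<\tau^*$, there is a block whose posterior lower probability
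tends to $0$ almost surely in every non-dogmatic model satisfying
{\rm(R)}. If $\rho>\tau^*$, then in the code model the posterior lower
and upper probabilities of every block $j$ tend to $\vartheta^*_j$ almost
surely.
\end{cor}

\begin{exmp}\rm
In Example~\ref{ex:test}, take $\varepsilon=0.05$, prevalence $0.1$ and
$k_I=k_H$. A test is positive with chance $0.14$. Hence
$D_{\{I\}}\approx2.179$ and $D_{\{H\}}\approx0.0586$, which gives
$\tau_{\{I\}}\approx0.16$ and $\tau_{\{H\}}\approx5.9$. In the code
model, the probability interval for the next patient being ill tends to
$$
[0,1]\ \text{ if }\rho<\tau_{\{I\}},\qquad
[0,0.1]\ \text{ if }\tau_{\{I\}}<\rho<\tau_{\{H\}},\qquad
\{0.1\}\ \text{ if }\rho>\tau_{\{H\}} .
$$
No non-dogmatic model satisfying (R) does better in any of these ranges.
The vacuity found in \cite{Piatti2007} is therefore still present, but
only as a first phase. As $\varepsilon\to0$, both lifetimes tend to zero
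at the rate $1/\log(1/\varepsilon)$.\eoe
\end{exmp}

There is a simpler way to satisfy (R) and attain the bounds of
Theorem~\ref{thm:prior}: use the Dirichlet priors of a fixed strength
whose means are $(2^{-|w_i|})_{i\le k}$, for all codes $w$. Is the
branching process then needed? Call $\M$ a \emph{Dirichlet model} if each
$\M_k$ is the closed convex hull of a set of Dirichlet distributions,
with arbitrary means and strengths. Our last result separates the code
model from all of these, in a problem where every category is of
interest.

\begin{thm}\label{thm:dirichlet}
Let $\varepsilon\in(0,1)$. Suppose that $S_i$ equals $X_i$ with
probability $1-\varepsilon$, and is otherwise drawn uniformly from $[k]$.
Let $\mathbb E$ denote expectation over the data when the true chances
are $\theta^*$.
\begin{enumerate}
\item[(i)] In the code model, for every $\theta^*\in\Theta_k$,
$$\mathbb E\ \uE_k\big(\|\theta-\theta^*\|_1^2\giv\s\big)\le
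\frac{4k}{(1-\varepsilon)^2N}\Big(5+\log\Big(1+\frac Nk\Big)\Big).$$
\item[(ii)] In every Dirichlet model that satisfies {\rm(R)}, if
$\theta^*$ is uniform and $4$ divides $k$,
$$\mathbb E\ \lP_k\big(\|\theta-\theta^*\|_1<\tfrac18\giv\s\big)\le
\varepsilon^{-N}\big(4k\,2^{-k/2}\big)^{k/4}.$$
\end{enumerate}
\end{thm}

By (i), the code model reaches any fixed accuracy with $N$ proportional
to $k$, the number of unknown chances. The bound in (ii) tends to zero
when $N\le ck^2$, for any constant
$c<\log2/(8\log(1/\varepsilon))$. Restricting the parameters of the IDM
therefore either violates (R) or costs at least order $k^2$ observations.

\section{Conclusions}

The conflict between prior ignorance and learning about a latent variable
comes from one half of the embedding principle. The other half can be
kept, together with symmetry and Bayes' rule. It limits lower
probabilities to $2^{-b}$, and it delays learning by the lifetimes
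(\ref{eq:tau}). One model attains both limits. This gives a state of
belief of the kind requested in \cite{Piatti2007}, whose distance from
near-ignorance is set by a principle and involves no tuning constant.

We have not determined what happens when $\rho$ equals a lifetime. Nor
have we addressed computation: the number of codes grows very quickly
with $k$, and efficient ways of finding the posterior bounds would be
needed in applications.

\appendix

\section{Technical preliminaries}

The first lemma is the form of (\ref{eq:halve}) that applies to
individual priors.

\begin{lem}\label{lem:halving}
Let $\M$ satisfy {\rm(R)}, let $\mu\in\M_l$ and let $k\ge l$. There is
$\pi\in\M_k$ under which
$(\theta_1,\ldots,\theta_{l-1},\theta_l+\cdots+\theta_k)$ has law $\mu$
and
$$\E_\pi(\theta_{h+1}+\cdots+\theta_k)\le2^{\,l-1-h}
\qquad\text{for }l-1\le h<k .$$
\end{lem}

\begin{proof}
For $k=l$ take $\pi=\mu$. Given $\pi$ for some $k$, condition (R) gives
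$\pi'\in\M_{k+1}$ that is mapped to $\pi$ when the last two categories
are merged. By symmetry we may exchange these two, so we can assume
$\E_{\pi'}\theta_{k+1}\le\frac12\E_\pi\theta_k\le2^{\,l-1-k}$. This is
the required bound for $h=k$. The other requirements are inherited from
$\pi$.
\end{proof}

In the next two lemmas a code $w$ for $k$ categories is fixed, and
categories are identified with their codewords. For a set $V$ of
codewords, let $n(V)$ be the number of words, including the empty one,
that are proper prefixes of some word in $V$. Thus $n(V)\le k-1$. Let
${\rm unif}_V$ be the uniform distribution on the probability vectors
that vanish outside $V$.

\begin{lem}\label{lem:mass}
Let $V$ be a set of $r\ge1$ codewords, and $n=n(V)$.
\begin{enumerate}
\item[(a)] $\E\prod_{v\in V}Q[v]\le2^{-n}$, with equality if $r=1$.
\item[(b)] As measures, $\pi_w\ge2^{-n}(8k^2)^{-r}\,{\rm unif}_V$ and
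$\pi_w\ge(k4^k)^{-1}\,{\rm unif}_{[k]}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $J$ be a subset of the $n$ proper prefixes. Define $\sigma_J$ on
words and sequences by flipping bit $h+1$ exactly when the original first
$h$ bits form a word in $J$. This is an automorphism of the infinite
binary tree. The construction of $Q$ treats the two children of every
word alike, so its law is invariant under $\sigma_J$.

If a word $y$ lies in just one of $J$ and $J'$, choose $v\in V$ having
$y$ as a proper prefix. Then $\sigma_Jv$ and $\sigma_{J'}v$ differ at bit
$|y|+1$. The $2^n$ product sets $\prod_{v\in V}[\sigma_Jv]$ are therefore
disjoint, and
$$\sum_J\ \prod_{v\in V}Q[\sigma_Jv]\le1 .$$
All terms have the same expectation. If $r=1$, the $\sigma_Jv$ are all
the words of length $n$, and the sum equals $1$.

(b) Given $W=V$, the vector $(Q[w_i])_{i\le k}$ has law ${\rm unif}_V$.
The event $W=V$ occurs exactly when the $r$ words of $V$ stop, a
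prescribed $r-1$ of the proper prefixes pass to both children, and the
other $n-r+1$ pass to a prescribed child. Its probability is
$$
\int_0^1\Big(\frac u2\Big)^{2r-1}\Big(\frac{1-u}2\Big)^{n-r+1}du
=2^{-n-r}\,\frac{(2r-1)!\,(n-r+1)!}{(n+r+1)!}.
$$
Since $n+r+1\le2k$, this is at least $2^{-n-r}(2k)^{-2r}$. For $r=k$ and
$n=k-1$ it equals $(k4^k)^{-1}$.
\end{proof}

Now group the categories into $m$ blocks. For non-empty $F\subseteq[m]$,
let $c(F)$ be the minimum of $n(V)$ over the sets $V$ that consist of one
codeword from each block in $F$. The next lemma shows that no code can
hide a block much better than the successive halvings of
Lemma~\ref{lem:halving}. Its proof uses the standard count of light edges
in a tree \cite{Sleator}.

\begin{lem}\label{lem:tree}
For every non-empty proper subset $F$ of $[m]$, there is a chain from $F$
such that
$$c(F_i)\le c(F)+k_{F_{i-1}}+\log_2k\qquad\text{for }1\le i\le q.$$
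\end{lem}

\begin{proof}
Traverse the tree of the code depth first. At each internal node, enter
first the child with fewer leaves below it, breaking ties arbitrarily.
Let $j_1,\ldots,j_q$ be the blocks outside $F$ in the order in which they
are first met. Let $v_i$ be the first leaf met in block $j_i$, and put
$F_i:=F\cup\{j_1,\ldots,j_i\}$.

Stop the traversal at $v_i$. All earlier leaves belong to blocks in
$F_{i-1}$, so at most $k_{F_{i-1}}+1$ leaves have been visited. Suppose
that $n$ internal nodes have been visited. They form a subtree containing
the root, so they have $n+1$ children outside that subtree. Each such
child is a visited leaf or is still unvisited.

The parent of an unvisited child lies on the path to $v_i$, and at that
parent the path enters the smaller child. Each such step at least halves
the number of leaves below the current node. So there are at most
$\log_2k$ unvisited children, and $n\le k_{F_{i-1}}+\log_2k$.

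All proper prefixes of $v_1,\ldots,v_i$ are among these $n$ nodes. Adding
$v_1,\ldots,v_i$ to a set that attains $c(F)$ proves the claim.
\end{proof}

The last lemma collects standard facts about the likelihood. For
non-empty $F\subseteq[m]$ and $\delta\ge0$, put
$\Theta(F,\delta):=\{\vartheta\in\Theta_m:\vartheta_j\le\delta
\text{ for all }j\notin F\}$.

\begin{lem}\label{lem:likelihood}
Consider a regular process and IID data with density $p_{\vartheta^*}$.
\begin{enumerate}
\item[(a)] $D$ is continuous and strictly convex, and vanishes only at
$\vartheta^*$. Almost surely,
$$e_N:=\sup_{\vartheta\in\Theta_m}\Big|\frac1N\log
\frac{L(\vartheta)}{L(\vartheta^*)}+D(\vartheta)\Big|\to0 .$$
\item[(b)] Assume (\ref{eq:regime}) and $e_N\to0$. For every prior $\nu$
on $\Theta_m$ and all non-empty Borel sets $\Gamma,B$ with $\nu(B)>0$,
$$\nu(\Gamma\giv\s)\le\frac{\nu(\Gamma)}{\nu(B)}
\exp\Big(-k\rho\big(\inf_\Gamma D-\sup_BD\big)+o(k)\Big),$$
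where the term $o(k)$ does not depend on $\nu$, $\Gamma$ or $B$.
\item[(c)] For every open $U\subseteq\Theta_m$ there is $a>0$ with the
following property. For each $\gamma>0$, all sufficiently small
$\delta>0$, and all non-empty $F$,
\begin{align}
D&\ge D_F-\gamma\quad\text{on }\Theta(F,\delta),\label{eq:near}\\
D&\ge D_F+a\quad\text{on }\Theta(F,\delta)\setminus U,
\text{ if }\vartheta^F\in U.\label{eq:gap}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have
$|\log(p_\vartheta/p_{\vartheta^*})|\le\max_{i,j}|\log(\lambda_i/\lambda_j)|$.
This bound is integrable under each $\lambda_h$, because
$|\log(\lambda_i/\lambda_j)|\le|\log(\lambda_h/\lambda_i)|+
|\log(\lambda_h/\lambda_j)|$ and the divergences are finite. Continuity
follows by dominated convergence. Strict convexity follows from linear
independence, positivity and the strict concavity of the logarithm, and
$D\ge0=D(\vartheta^*)$. Finally, the strong law of large numbers holds
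uniformly for functions that are continuous in a compact parameter and
have an integrable envelope \cite[Theorem~2]{Jennrich}.

(b) Restricting the denominator of Bayes' rule to $B$ gives
$$\nu(\Gamma\giv\s)\le\frac{\nu(\Gamma)}{\nu(B)}
\exp\Big(-N\big(\inf_\Gamma D-\sup_BD-2e_N\big)\Big).$$
Now use $N=\rho k+o(k)$ and the boundedness of $D$.

(c) As $\delta\downarrow0$, the compact sets $\Theta(F,\delta)$ and
$\Theta(F,\delta)\setminus U$ decrease to $\Theta(F,0)$ and
$\Theta(F,0)\setminus U$. The minima of $D$ over them converge to the
minima over the limits, with $\min\emptyset=\infty$. The first limit is
$D_F$. The second exceeds $D_F$ if $\vartheta^F\in U$, since the
minimizer is unique. There are finitely many sets $F$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
The bound on $\lP_k$ follows from (\ref{eq:halve}), and the bound on
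$\uP_k$ by taking complements.

Let $g:[k]\to[l]$ be a surjection and $w$ a code for $l$ categories. For
each $j$, attach at the leaf $w_j$ a code tree whose leaves are labelled
by $g^{-1}(j)$. The result is a code $w'$ with $g\pi_{w'}=\pi_w$, by
additivity of $Q$. Taking convex hulls gives (R) for $\C$.
Lemma~\ref{lem:mass}(b) shows that $\C$ is non-dogmatic.

By Lemma~\ref{lem:mass}(a), $\E_{\pi_w}\theta_i=2^{-|w_i|}$. Put
$b=k-|A|$. The number $\sum_{i\notin A}2^{-|w_i|}$ is less than $1$ and
is a sum of $b$ powers of $\frac12$. By repeatedly combining equal terms,
we can write it as a sum of at most $b$ distinct positive powers of
$\frac12$. It is therefore at most $1-2^{-b}$. Hence
$\lP_k(A)\ge2^{-b}$ in the code model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We begin with an argument from universal portfolio theory \cite{Cover}.
Expand $L$ as $\sum_{\mathbf n}a_{\mathbf n}M_{\mathbf n}(\theta)$, where
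$a_{\mathbf n}\ge0$ and $M_{\mathbf n}(\theta)$ is the multinomial
probability of the count vector $\mathbf n$ in $N$ trials. Each
$M_{\mathbf n}$ is at most $1$ and has mean $\binom{N+k-1}{k-1}^{-1}$
under ${\rm unif}_{[k]}$. With Lemma~\ref{lem:mass}(b), this gives
$$\int L\,d\pi\ge\frac{L_{\max}}K\quad\text{for all }\pi\in\C_k,
\qquad\text{where }K:=k\,4^k\binom{N+k-1}{k-1}.$$
Hence $\E_\pi(L_{\max}/L\giv\s)\le K$, and Jensen's inequality gives the
stated bound.

For a regular process, Lemma~\ref{lem:likelihood}(a) now gives
$\uE_k(D(\vartheta)\giv\s)\le e_N+N^{-1}\log K\to0$. Outside any
neighbourhood of $\vartheta^*$, the function $D$ is bounded away from
zero. So the posteriors concentrate at $\vartheta^*$, uniformly over
$\C_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event $e_N\to0$, and write $g$ for the grouping at stage
$k$. Empty sets in the covers below are ignored.

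(i) Let $\tau_F>\rho$. We construct priors whose posteriors concentrate
at $\vartheta^F$. Choose a chain $F_i=F_{i-1}\cup\{j_i\}$ from $F$ such
that
\begin{equation}\label{eq:alive}
\beta_i:=\kappa_{F_{i-1}}\log2-\rho(D_F-D_{F_i})>0
\qquad\text{for }1\le i\le q .
\end{equation}
If $F=[m]$, then $q=0$. By symmetry we may number the categories as we
please. List first one category from each block in $F$, then the other
categories of these blocks, and then the blocks $j_1,\ldots,j_q$ in
order.

Put $l=|F|+1$ and fix $\mu\in\M_l$ with full support. For $k\ge l$ let
$\pi\in\M_k$ be given by Lemma~\ref{lem:halving}, and put $\nu_k:=g\pi$.
Taking $h=k_{F_{i-1}}$ in that lemma yields
\begin{equation}\label{eq:small}
\E_{\nu_k}\vartheta_{j_i}\le2^{\,m-k_{F_{i-1}}}.
\end{equation}
Let $\phi=(\theta_1,\ldots,\theta_{l-1},\theta_l+\cdots+\theta_k)$, which
has law $\mu$. Let $\phi^F\in\Theta_l$ consist of the coordinates of
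$\vartheta^F$ in $F$, followed by $0$. The vector $\vartheta$ is obtained
by placing $\phi_1,\ldots,\phi_{l-1}$ on the blocks in $F$ and adding a
non-negative vector of total mass $\phi_l$. Thus
$\|\vartheta-\vartheta^F\|_1\le\|\phi-\phi^F\|_1$. Consequently, the
$\nu_k$-probability of each neighbourhood of $\vartheta^F$ is bounded
below by a positive constant independent of $k$.

Let $U$ be an open neighbourhood of $\vartheta^F$, and take $a$ from
Lemma~\ref{lem:likelihood}(c). Choose $\gamma\in(0,a)$ with
$2\rho\gamma<\beta_i$ for all $i$, and then $\delta$ as in that lemma.
The complement of $U$ is covered by the sets
$$\Gamma_0:=\Theta(F,\delta)\setminus U,\qquad
\Gamma_i:=\Theta(F_i,\delta)\cap\{\vartheta_{j_i}>\delta\}
\quad(1\le i\le q).$$
To see this, consider the largest $i$ with $\vartheta_{j_i}>\delta$, if
there is one.

Apply Lemma~\ref{lem:likelihood}(b) with $B=\{D<D_F+\gamma\}$, which is a
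neighbourhood of $\vartheta^F$. By (\ref{eq:gap}),
$$\nu_k(\Gamma_0\giv\s)\le\exp\big(-k\rho(a-\gamma)+o(k)\big).$$
For $i\ge1$, Markov's inequality and (\ref{eq:small}) give
$\nu_k(\Gamma_i)\le\delta^{-1}2^{\,m-k_{F_{i-1}}}$. Using (\ref{eq:near})
for $F_i$, and then (\ref{eq:alive}), we obtain
$$\nu_k(\Gamma_i\giv\s)\le\exp\big(-k(\beta_i-2\rho\gamma)+o(k)\big).$$
Hence $\nu_k(U\giv\s)\to1$. Since $U$ was arbitrary,
$\E_{\nu_k}(f\giv\s)\to f(\vartheta^F)$, which proves (i).

(ii) Let $\bar f$ be the maximum in the statement, let $\eta>0$, and put
$U:=\{f<\bar f+\eta\}$. The posterior of a mixture is a mixture of
posteriors. It therefore suffices to show that $\nu(U\giv\s)\to1$
uniformly over the priors $\nu=g\pi_w$.

There are finitely many chains. By (\ref{eq:tau}) we can thus find
$\beta>0$ such that every chain from every $F$ with $\tau_F<\rho$ has an
index $i$ with
\begin{equation}\label{eq:dead}
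\rho(D_F-D_{F_i})-\kappa_{F_{i-1}}\log2\ge\beta .
\end{equation}
Take $a$ from Lemma~\ref{lem:likelihood}(c). Choose $\gamma\in(0,a)$ with
$2\rho\gamma<\beta$, and then $\delta<1/m$ as in that lemma. The
complement of $U$ is the union, over non-empty $F$, of the sets
$$\Gamma_F:=\{\vartheta\notin U:\ \vartheta_j>\delta
\text{ exactly for }j\in F\}\subseteq\Theta(F,\delta)\setminus U .$$

Expand $\prod_{j\in F}\vartheta_j$ into at most $k^m$ products, each with
one category from each block in $F$. Markov's inequality and
Lemma~\ref{lem:mass}(a) give
$$\nu(\Gamma_F)\le\delta^{-m}\,\E_\nu\prod_{j\in F}\vartheta_j
\le\delta^{-m}k^m\,2^{-c(F)} .$$
For non-empty $G\subseteq[m]$ put $B_G:=\{D<D_G+\gamma\}$. If $V$ attains
$c(G)$, then $g$ maps ${\rm unif}_V$ to the uniform distribution
${\rm unif}_G$ on $\Theta(G,0)$. So Lemma~\ref{lem:mass}(b) gives
$$\nu(B_G)\ge2^{-c(G)}(8k^2)^{-m}\,{\rm unif}_G(B_G).$$
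The last factor is positive and depends on neither $k$ nor $w$. By
Lemma~\ref{lem:likelihood}(b), for all $F$ and $G$,
\begin{equation}\label{eq:compare}
\nu(\Gamma_F\giv\s)\le2^{\,c(G)-c(F)}
\exp\Big(-k\rho\big(\inf_{\Gamma_F}D-D_G-\gamma\big)+o(k)\Big),
\end{equation}
uniformly in $w$.

If $\tau_F\ge\rho$, then $\vartheta^F\in U$. Take $G=F$. By
(\ref{eq:gap}), the right side of (\ref{eq:compare}) is at most
$\exp(-k\rho(a-\gamma)+o(k))$.

If $\tau_F<\rho$, take the chain that Lemma~\ref{lem:tree} provides for
the code $w$. Choose $i$ as in (\ref{eq:dead}) and put $G=F_i$. Then
$c(G)-c(F)\le k\kappa_{F_{i-1}}+o(k)$, uniformly in $w$. By
(\ref{eq:near}) and (\ref{eq:dead}), the right side of
(\ref{eq:compare}) is at most $\exp(-k(\beta-2\rho\gamma)+o(k))$.

Summing over $F$ gives $\nu(U\giv\s)\to1$ uniformly in $w$. Letting
$\eta\downarrow0$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
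Any chain from a proper subset $F$ has $F_{q-1}=[m]\setminus\{j\}$ for
some $j\notin F$. Moreover $D_{F_q}=0$ and
$D_F\ge D_{[m]\setminus\{j\}}>0$. The term $i=q$ in (\ref{eq:tau}) thus
shows that $\tau_F\le\tau^*$. Equality holds for $F=[m]\setminus\{j\}$
when $j$ attains the maximum defining $\tau^*$. If $\rho<\tau^*$, apply
Theorem~\ref{thm:main}(i) to $f=-\vartheta_j$ for this $j$. If
$\rho>\tau^*$, apply Theorem~\ref{thm:main}(ii) to $f=\pm\vartheta_j$ for
every $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dirichlet}]
Here $p_\theta(y)=(1-\varepsilon)\theta_y+\varepsilon/k$ for $y\in[k]$.

(i) Let $\hat p$ be the empirical distribution of the data, and put
$\Delta(\theta):=\sum_y\hat p(y)\log(\hat p(y)/p_\theta(y))$. Then
$N(\Delta(\theta)-\Delta(\theta^*))=\log(L(\theta^*)/L(\theta))$. The
triangle inequality and Pinsker's inequality give
$$(1-\varepsilon)^2\|\theta-\theta^*\|_1^2
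\le4\Delta(\theta)+4\Delta(\theta^*)
\le8\Delta(\theta^*)+\frac4N\log\frac{L_{\max}}{L(\theta)} .$$
The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so
$\mathbb E\,\Delta(\theta^*)\le(k-1)/N$. By Theorem~\ref{thm:finite}, the
upper posterior expectation of the last logarithm is at most
$$\log k+k\log4+k\log\big(e(1+N/k)\big)\le k\big(3+\log(1+N/k)\big).$$
Combining the two bounds proves (i).

(ii) Fix $A\subset[k]$ with $|A|=k/2$. By Theorem~\ref{thm:prior}, one of
the Dirichlet priors $\pi$ that generate $\M_k$ has a mean $t$ with
$\sum_{i\in A}t_i\le2\cdot2^{-k/2}$. Put $r=k/4$. If $\alpha$ is the
strength of $\pi$ and $V$ is a set of $r$ categories, then
$$\E_\pi\prod_{i\in V}\theta_i
=\frac{\alpha^r}{\alpha(\alpha+1)\cdots(\alpha+r-1)}\prod_{i\in V}t_i
\le\prod_{i\in V}t_i .$$
Let $U:=\{\|\theta-\theta^*\|_1<\frac18\}$. On $U$, fewer than $k/4$
coordinates are below $1/(2k)$. So at least $r$ coordinates in $A$ are at
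least $1/(2k)$, and Markov's inequality gives
$$\pi(U)\le(2k)^r\sum_{V\subseteq A,\ |V|=r}\ \prod_{i\in V}t_i
\le\Big(2k\sum_{i\in A}t_i\Big)^r\le\big(4k\,2^{-k/2}\big)^{k/4}.$$
Since $p_{\theta^*}\equiv1/k$, we have
$L(\theta)/L(\theta^*)\ge\varepsilon^N$ for all $\theta$. Therefore
$$\pi(U\giv\s)\le\varepsilon^{-N}\int_U\frac{L(\theta)}{L(\theta^*)}\,d\pi(\theta).$$
The likelihood ratio has expectation $1$, so
$\mathbb E\,\pi(U\giv\s)\le\varepsilon^{-N}\pi(U)$.
\end{proof}

\end{document}
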